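# Hedging and Hardness: Outcome Indistinguishability and a Computational Gap for Stochastically Transitive Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stochastic transitivity is a standard nonparametric model of pairwise comparisons. With $n$ players, its win probabilities can be estimated to total squared error $\tilde O(n)$, but the best polynomial-time bound we know of is $\tilde O(n^{7/6})$. Shah, Balakrishnan, Guntuboyina and Wainwright asked whether the optimal rate can be attained efficiently.

We give a negative answer in the low-degree model of computation. For an absolute constant $c>0$, every estimator of degree $n^c$ has error at least $n^{1+c}$, even when each pair plays $n^c$ games. Any estimator that does better would also separate two distributions that tests of degree $n^c$ cannot tell apart. The proof uses a moment-matching construction that resembles forecast hedging, a tool for achieving outcome indistinguishability.

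In the learner's hands, forecast hedging shows that absolute error has no such gap. An efficient online forecaster attains the optimal rate $\tilde\Theta(n^{1/3}T^{2/3})$ on any schedule of $T$ games.

## 1 Introduction

Candidates, products and teams are often judged two at a time. Classical models reduce each competitor to one score and fix a formula that converts scores to win probabilities. *Strong stochastic transitivity* (SST) drops the formula. It assumes only that there is a ranking in which a better player does at least as well as a worse one against every opponent.

This freedom costs almost nothing statistically. From one game per pair, least squares estimates all win probabilities with total squared error $\tilde O(n)$, which is optimal up to logarithms [SBGW17]. However, least squares searches over all rankings. Whether an efficient estimator can match it was left open in [SBGW17], and later work has narrowed the gap without closing it.

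We phrase our results in terms of *outcome indistinguishability* (OI) [DKRRY21], which asks that a class of tests behave alike on real and modeled outcomes. Studying link prediction, Dwork, Hays, Immorlica, Perdomo and Tankala [DHIPT24] obtain OI for any reproducing kernel Hilbert space of tests. Their method, which builds on [Vov07, FH21], has two parts. All tests are controlled through the norm of one discrepancy vector. That vector is kept small by *hedging*: randomizing among nearly identical forecasts so that their effects cancel in expectation.

Our online algorithm uses this hedging step. Our lower bound uses moment matching, which resembles it: we let Nature "hedge" among nearly identical kinds of players, so as to cancel the evidence left by a few exceptional ones.

### 1.1 Our contributions and related work.

Our main result is a polynomial gap between the statistical and low-degree rates for SST estimation. To our knowledge, it is the first computational lower bound for this problem that exceeds the minimax rate.

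| Result | Total squared error |
|---|---|
| Least squares, not known to be efficient [SBGW17] | $\tilde O(n)$ |
| Singular value thresholding [SBGW17], following [Cha15] | $O(n^{3/2})$ |
| Two-dimensional sorting [MPW20] | $\tilde O(n^{5/4})$ |
| Iterated spectral sorting [LM20, PCV24] | $n^{7/6+o(1)}$, then $\tilde O(n^{7/6})$ |
| **Low-degree lower bound (this paper)** | $n^{1+c}$ |

Some of these algorithms use Poisson sampling or $n^{o(1)}$ games per pair. Our bound allows $n^c$ games per pair.

**Relation to the ranking literature.** Two neighboring problems have no polynomial gap: estimating a monotone matrix when one of its two orders is known [LM20], and recovering a level set of an SST matrix [GCV24]. The planted clique conjecture rules out optimal *adaptation* to especially simple SST matrices [SBW19], but that lower bound does not exceed the worst-case minimax rate. Like [SBW19], we hide submatrices. We hide many of them, at many levels. The difficulty is that transitivity forces them to share rows and columns.

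**Relation to the low-degree literature.** Low-degree polynomials are a standard model of efficient inference [Hop18, SW22]. Our comparison of two distributions with latent variables follows [SW22, RSWY23]. Our hedge is also a moment-matching construction in the tradition of [LNS99], and a form of quiet planting [BKW20]. The new ingredient is a way to match every small tree statistic while preserving transitivity.

**Scope.** The bound for polynomial estimators is unconditional. Extending it to all polynomial-time estimators requires the low-degree conjecture for our pair of distributions, namely that no efficient test succeeds where these polynomials fail. Conjectures of this kind have counterexamples in other settings [BHJK25], and we give no reduction from planted clique. We take $c=10^{-6}$ and do not optimize it. The best efficient exponent remains undetermined.

**Paper organization.** Section 2 defines the problem. Section 3 proves the lower bound, and Section 4 gives the online algorithm. Appendix A collects background.

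### 1.2 Overview of technical results.

**Hedging by Nature.** We construct a real world $\mathcal P$ and a modeled world $\mathcal Q$ around a public forecast $M^0$.

**Theorem 1.1 (Informal).** *In $\mathcal P$, the tournament is SST and $M^0$ has squared error at least $n^{1+2c}$. In $\mathcal Q$, no forecast improves on $M^0$ by more than $n$. Tests of degree $n^c$ cannot tell the two worlds apart.*

**Hedging by the learner.** Our second result applies the hedging step of [DHIPT24] to a matrix potential.

**Theorem 1.2 (Informal).** *For any SST tournament and any adaptive schedule of $T\ge n$ games, an efficient forecaster has total absolute error $\tilde O(n^{1/3}T^{2/3})$. This is optimal up to logarithms for $T$ up to order $n^4$.*

## 2 The Tournament Estimation Problem

**Data.** A tournament is a matrix $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$. It is SST if the players can be ordered so that $M_{ik}\ge M_{i'k}$ for all $k$ whenever $i$ precedes $i'$. Each pair $i<j$ plays $J$ independent games with outcomes distributed as $\mathrm{Ber}(M_{ij})$. We write $Y$ for the list of outcomes.

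**Notation.** Norms and inner products of tournaments are Euclidean and run over pairs $i<j$. A set $\alpha$ of games is viewed as a multigraph, and $v(\alpha)$ is the number of players it touches. For a game $e$, $M_e$ is its win probability, and $M^\alpha=\prod_{e\in\alpha}M_e$.

We use one embedding twice. Let $P$ be an $N\times N$ matrix with entries in $[1/2,3/4]$, where $2N\le n$. Its *two-league tournament* has $N$ row players, $N$ column players and $n-2N$ spare players. Row player $i$ beats column player $j$ with probability $P_{ij}$. Both kinds beat spare players with probability $3/4$, and games within a class are fair.

**Fact 2.1.** *If the rows of $P$ are totally ordered entrywise, and so are its columns, then its two-league tournament is SST.*

*Proof.* List the row players by decreasing rows, then the column players by increasing columns, then the spare players. Dominance within each class is immediate. Against the three classes, a row player wins with probabilities $(1/2,P,3/4)$, a column player with $(1-P,1/2,3/4)$, and a spare player with $(1/4,1/4,1/2)$. These triples are ordered. ∎

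### 2.1 Formal desiderata.

**Accuracy.** The risk of an estimator $\hat M(Y)$ is $\mathbb E\|\hat M-M\|^2$. The estimator has *degree $D$* if each entry is a polynomial of degree at most $D$ in $Y$. Its coefficients and number of terms are unrestricted.

**Indistinguishability.** Two distributions $\mathcal P,\mathcal Q$ of $Y$ are *$(D,\varepsilon)$-indistinguishable* if every polynomial $f$ of degree at most $D$ satisfies

$$|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f|\le\varepsilon\,\mathbb E_{\mathcal Q}|f|.$$

Applying this to $f-\mathbb E_{\mathcal Q}f$ gives the usual low-degree bound $\varepsilon\sqrt{\operatorname{Var}_{\mathcal Q}f}$.

## 3 Outcome Indistinguishability and a Gap for Squared Error

**Technical approach.** We split each league into $r$ publicly ranked groups of $m$ players, which gives $r^2$ blocks of games. A few players in each group are *stars*. In a hidden set $S$ of about $r^{3/2}$ blocks, games between two stars are shifted by about $1/r$.

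Each such block carries squared error of order $mr^{-2/5}$, which is below its spectral detection threshold. Together they carry order $nr^{1/10}$. Because $S$ is sparse, a star's total number of wins is unremarkable.

What would still reveal $S$ are statistics indexed by small trees, such as the correlation between a player's records in two blocks. We cancel all of these by hedging over the types of the ordinary players.

### 3.1 The construction.

Throughout this section $n$ is sufficiently large. Set

$$r=\lfloor n^{1/6002}\rfloor,\quad m=\Big\lfloor\frac n{2r}\Big\rfloor,\quad h=\frac1{32r},\quad \tau=r^{-1/2},\quad \kappa=\frac{r^{4/5}}{\sqrt m}.$$

Here $h$ is the shift, $\tau$ is the density of $S$, and $\kappa$ is the density of stars. We also use $Z=r^{400}$, $W=r^{2936}$ and $\zeta=r^{-369}$. Since $m\ge r^{6000}$,

$$\kappa\le r^{-2999},\qquad \kappa W\le r^{-63},\qquad \zeta\le\tau,\qquad W(\zeta/\tau)^8\le1. \tag{1}$$

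**The menu of types.** For every $F\subseteq[r]^2$ with $|F|\le7$ and every $\ell\in\{0,\dots,7\}$, create eight *ordinary types* with profile $\ell\mathbf 1_F\in\mathbb R^{r\times r}$. Number these types $1,\dots,U$, and let $t_u$ be the profile of type $u$. Then $U\le r^{15}$. Given $S\subseteq[r]^2$, the star type has number $U+1$ and profile $t_{U+1}=Z\mathbf 1_S$.

The next lemma says that stars can be added without moving the mean feature vector of the degree-7 polynomial kernel.

**Lemma 3.1 (Hedging).** *For every $S$ there is a distribution $\pi_S$ on $[U+1]$ with $\pi_S(U+1)=\kappa$ such that every polynomial $f$ of degree at most $7$ satisfies*

$$\sum_{u\le U+1}\pi_S(u)f(u,t_u)=\frac1U\sum_{u\le U}f(u,t_u). \tag{2}$$

*Moreover, $|U\pi_S(u)-1|\le\kappa W$ for $u\le U$, and $\pi_S$ is within total variation distance $\kappa W$ of the uniform distribution on $[U]$.*

*Proof.* We express evaluation at the star through evaluations at ordinary types, in three steps.

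First, $\phi(F)=f(U+1,Z\mathbf 1_F)$ has degree at most $7$ in the indicator vector of $F$. Möbius inversion gives

$$\phi(S)=\sum_{F'\subseteq S,\ |F'|\le7}\ \sum_{F\subseteq F'}(-1)^{|F'\setminus F|}\phi(F).$$

The total absolute weight is at most $2^7r^{14}$.

Second, Lagrange interpolation expresses $f(U+1,Z\mathbf 1_F)$ through the values $f(U+1,\ell\mathbf 1_F)$ for $0\le\ell\le7$. The total absolute weight is at most $8Z^7$.

Third, interpolation in the first argument expresses $f(U+1,\ell\mathbf 1_F)$ through the eight types created for $(F,\ell)$. Their numbers are distinct integers in $[U]$, so the total absolute weight is at most $8U^7$.

We obtain weights $w_u$, independent of $f$, with

$$f(U+1,t_{U+1})=\sum_{u\le U}w_uf(u,t_u),\qquad \sum_u|w_u|\le r^{2920}.$$

Taking $f=1$ shows that $\sum_uw_u=1$. Set $\pi_S(u)=1/U-\kappa w_u$ for $u\le U$. This gives (2). Positivity and the remaining claims follow from $U(1+\sum_u|w_u|)\le W$ and (1). ∎

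> **The two worlds**
>
> Take two leagues of $rm$ players. Let $a(i)\in[r]$ be the group of player $i$, and let $b(i,j)=(a(i),a(j))$ be the block of a row player $i$ and a column player $j$. Put $\lambda=\kappa h/Z$ and $L=14U\lambda$.
>
> The public forecast is the two-league tournament with $M^0_{ij}=\frac12+2h(a(i)+a(j))$.
>
> Given a distribution $\pi$, each league player draws an independent type $u_i\sim\pi$. Define
> $$X_{ij}=L(u_i+u_j)+\mathbf 1\{u_i=u_j\}\,\frac{\lambda\,t_{u_i}(b(i,j))}{\pi(u_i)}.$$
>
> **World $\mathcal P$.** Include each block in $S$ independently with probability $\tau$. Use $\pi=\pi_S$ and set $M_{ij}=M^0_{ij}+X_{ij}$.
>
> **World $\mathcal Q$.** Use the uniform distribution on $[U]$. Set $M_{ij}=M^0_{ij}+X_{ij}+\Xi_{ij}$, where the *jitters* $\Xi_{ij}=\pm\sqrt\tau\,\kappa h$ have independent fair signs.

The term $L(u_i+u_j)$ enforces transitivity. Division by $\pi(u_i)$ makes tree statistics linear in $\pi$. The jitter matters only when a pair plays more than once.

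Let $\sigma_b=\mathbf 1\{b\in S\}$. Split $X=G+H$, where

$$H_{ij}=h\,\sigma_{b(i,j)}\,\mathbf 1\{i\text{ and }j\text{ are stars}\}.$$

In $\mathcal Q$ we have $H=0$. For ordinary types, the last term of $X_{ij}$ lies in $[0,L]$, because $\pi(u)\ge1/(2U)$. In both worlds, therefore,

$$0\le G_{ij}\le(2U+3)L\le A:=\zeta\kappa h. \tag{3}$$

All win probabilities lie in $[1/4,3/4]$.

### 3.2 Guarantees of the construction.

**Theorem 3.2.** *Let $c=10^{-6}$ and $J\le2n^c$.*

1. *In $\mathcal P$, the tournament is always SST, and $\|M-M^0\|^2\ge n^{1+2c}$ with probability $1-o(1)$.*
2. *In $\mathcal Q$, let $Y'$ consist of one further game per pair. Given $Y$ and the types, the entries of $Y'$ are independent, and their mean $\bar M$ satisfies $\|\bar M-M^0\|^2\le n$.*
3. *The two worlds are $(2n^c,o(1))$-indistinguishable.*

*Proof of parts 1 and 2.* In $\mathcal P$ we have $0\le X_{ij}\le2h$, so a row in a higher group dominates every row in a lower group. Within a group, raising the type adds at least $L$ to every entry and removes at most $L$. Rows with equal group and type coincide. The same holds for columns, so Fact 2.1 applies.

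By Chernoff bounds, with probability $1-o(1)$ every group has $(1+o(1))\kappa m$ stars and $|S|=(1+o(1))\tau r^2$. In that case

$$\|M-M^0\|^2\ge\tfrac12h^2\cdot\tau r^2\cdot(\kappa m)^2=\frac{r^{1/10}\cdot rm}{2048}\ge n^{1+2c}.$$

For part 2, write $\xi=\sqrt\tau\kappa h$. Given the types and $Y$, the jitters remain independent. Each game changes the log-odds of its jitter's sign by at most $8\xi$. The posterior mean of a jitter thus has magnitude at most $4J\xi^2\le A$, using (1). Hence $\|\bar M-M^0\|^2\le(rm)^2(2A)^2\le n$. ∎

We prove part 3 through two lemmas. For a nonempty set $\beta$ of games, define

$$d_S(\beta)=\operatorname{cum}_{\mathcal P}\big((M_e)_{e\in\beta}\mid S\big)-\operatorname{cum}_{\mathcal Q}\big((M_e)_{e\in\beta}\big),$$

where cum denotes the joint cumulant (Appendix A). Subtracting $M^0$ from $M$ does not change $d_S$. By independence, $d_S(\beta)=0$ unless $\beta$ is connected and consists of games between the leagues.

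Call a tree *small* if it has at most seven edges. A *double edge* consists of two games of the same pair, and is not a tree. Let $\mathcal B(\beta)$ be the set of blocks that $\beta$ touches.

**Lemma 3.3.** *Let $\beta$ be a connected set of $k$ games between the leagues.*

*(a) If $\beta$ is a small tree, then $d_S(\beta)=0$.*

*(b) In general, $|d_S(\beta)|\le(6k)^kh^k\kappa^{v(\beta)}\prod_{b\in\mathcal B(\beta)}(\sigma_b+\tau)$.*

*(c) If $\beta$ is a double edge in block $b$, then $d_S(\beta)=h^2\kappa^2(\sigma_b-\tau+\epsilon_b(S))$, where $|\epsilon_b(S)|\le1/r$.*

*Proof.* (a) It suffices to show that $\mathbb E(M-M^0)^\gamma$ is the same in both worlds for every $\gamma\subseteq\beta$. The jitter contributes nothing, since no pair is repeated.

Expand $X^\gamma$, choosing at each edge the term $Lu_i$, the term $Lu_j$, or the last term. The edges that choose the last term divide the vertices into trees, some of which may be single vertices. The expectation factors over these trees.

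Consider one such tree, with $k'$ edges and with $s$ factors of the form $Lu_i$ on its vertices. Its $k'+1$ vertices must share a type, so it contributes

$$L^s\lambda^{k'}\sum_u\pi(u)^{k'+1}\pi(u)^{-k'}u^s\prod_et_u(b(e))=L^s\lambda^{k'}\sum_u\pi(u)\,u^s\prod_et_u(b(e)).$$

Since $s+k'\le7$, equation (2) makes this the same in both worlds.

(b) Expand the cumulant of $G+H$ by multilinearity, and let $\beta'$ be the set of edges that choose $H$. There are three kinds of terms.

*Terms with $\beta'\neq\emptyset$.* Every vertex of $\beta'$ must be a star. By (3) and Fact A.1, such a term has magnitude at most

$$k^k\,h^{|\beta'|}\kappa^{v(\beta')}A^{k-|\beta'|}\prod_{e\in\beta'}\sigma_{b(e)}.$$

Connectivity gives $v(\beta')+k-|\beta'|\ge v(\beta)$. As $A=\zeta\kappa h$ and $\zeta\le\tau$, the term is at most

$$R:=k^kh^k\kappa^{v(\beta)}\prod_{b\in\mathcal B(\beta)}(\sigma_b+\tau).$$

*The two cumulants of $G$ alone.* Couple the types in the two worlds, and let $\gamma\subseteq\beta$. By Lemma 3.1, the types on $\gamma$ disagree with probability at most $2|\gamma|\kappa W$. When they agree, corresponding entries of $G$ differ by at most $2\kappa WA$. The two values of $\mathbb EG^\gamma$ therefore differ by at most $4|\gamma|\kappa WA^{|\gamma|}$.

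Telescoping each product in Fact A.1 shows that the cumulants differ by at most

$$4k\cdot k^k\kappa WA^k=4k\cdot k^kh^k\kappa^{k+1}W\zeta^k. \tag{4}$$

If $\beta$ is not a tree, then $k\ge v(\beta)$ and $\kappa W\le1$. If $\beta$ is a tree, we may assume $k\ge8$ by (a). Then $k+1=v(\beta)$, and $W\zeta^k\le\tau^k$ by (1). In both cases (4) is at most $4kR$.

*The cumulant of the jitter.* This vanishes unless $k\ge2$ and all games belong to one pair. It then has magnitude at most $k^kh^k\kappa^2\tau\le R$.

The total is at most $(2^k+4k)R\le6^kR$.

(c) Here the cumulant is a variance. We have $\operatorname{Var}H_{ij}=h^2\kappa^2(1-\kappa^2)\sigma_b$, $\operatorname{Var}\Xi_{ij}=h^2\kappa^2\tau$ and $|\operatorname{Cov}(H_{ij},G_{ij})|\le h\kappa^2A$. Together with (4), these give $|\epsilon_b|\le\kappa^2+2\kappa+32\kappa W\le1/r$. ∎

We now collect the differences into one *discrepancy vector*:

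$$\rho^S_\alpha=\sum_{\text{partitions }\Pi\text{ of }\alpha}\ \prod_{\beta\in\Pi}d_S(\beta),\qquad \rho_\alpha=\mathbb E_S\,\rho^S_\alpha,\qquad\rho_\emptyset=1.$$

**Lemma 3.4.** *For every $k\ge1$, $\ \sum_{|\alpha|=k}\rho_\alpha^2\le\big(2\cdot10^4\,k^8Jr^{-1/15}\big)^k$.*

*Proof.* Only games between the leagues matter. If a component of $\alpha$ is a small tree, then $\rho_\alpha^S=0$. Indeed, any part that meets that component is disconnected or is itself a small tree. We discard all such $\alpha$.

Lemma 3.3(b) and $\sigma_b+\tau\le2$ give

$$|\rho_\alpha^S|\le(12k^2)^kh^k\kappa^{v(\alpha)}\prod_{b\in\mathcal B(\alpha)}(\sigma_b+\tau).$$

Averaging over only the blocks that $\alpha$ touches, we obtain

$$\mathbb E\big[|\rho^S_\alpha|\ \big|\ (\sigma_b)_{b\notin\mathcal B(\alpha)}\big]\le B(\alpha):=(24k^2)^kh^k\kappa^{v(\alpha)}\tau^{|\mathcal B(\alpha)|}. \tag{5}$$

The *clusters* of $\alpha$ are its components after all players in the same group are identified. Call $\alpha$ *regular* if no cluster consists of just a double edge. Every cluster of a regular $\alpha$ has at least three edges.

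*Step 1: regular sets.* Describe the *shape* of $\alpha$ by listing its $k$ edges on vertex labels from $[2k]$, row endpoint first, and recording which labels share a group. There are at most $(2k)^{4k}$ shapes. A shape with $v$ vertices in $w$ groups has at most $r^wm^vJ^k$ realizations.

If the shape has $g$ clusters, then $w\le|\mathcal B(\alpha)|+g$, so $r^w\tau^{2|\mathcal B(\alpha)|}\le r^g$. Also $\kappa^2m=r^{8/5}$ and $h\le1/r$. Hence the sum of $B(\alpha)^2$ over one shape is at most

$$(576k^4J)^k\prod_{\text{clusters }C}r^{\,1+\frac85v(C)-2|C|}.$$

Each exponent in this product is at most $-|C|/15$:

- If no component of $\alpha$ in $C$ is a tree, then $v(C)\le|C|$. The exponent is at most $1-2|C|/5$, and $|C|\ge3$.
- If $j\ge1$ components are trees, then $v(C)\le|C|+j$ and $|C|\ge8j$. The exponent is at most $13j/5-2|C|/5\le-3|C|/40$.

Summing over shapes,

$$\sum_{\alpha\text{ regular},\ |\alpha|=k}B(\alpha)^2\le(9216\,k^8Jr^{-1/15})^k. \tag{6}$$

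*Step 2: isolated double edges.* A general $\alpha$ consists of a regular set $\alpha_0$ and $\ell$ clusters that are double edges. We allow $\alpha_0=\emptyset$, with $B(\emptyset)=1$. The double edges lie in distinct blocks $b_1,\dots,b_\ell\notin\mathcal B(\alpha_0)$. Single edges have $d_S=0$, so Lemma 3.3(c) gives

$$\rho_\alpha=(h\kappa)^{2\ell}\ \mathbb E_S\Big[\rho^S_{\alpha_0}\prod_{j=1}^\ell(\sigma_{b_j}-\tau+\epsilon_{b_j})\Big].$$

Expand the product, and let $I\subseteq[\ell]$ index the factors that choose $\sigma_{b_j}-\tau$. Fix $I$ and $(b_j)_{j\notin I}$. By (5), the function

$$\mathbb E\Big[\rho^S_{\alpha_0}\prod_{j\notin I}\epsilon_{b_j}\ \Big|\ (\sigma_b)_{b\notin\mathcal B(\alpha_0)}\Big]$$

is bounded in magnitude by $B(\alpha_0)r^{-(\ell-|I|)}$.

Products of the variables $\sigma_b-\tau$ over distinct sets of blocks are orthogonal and have norm at most one. Each set arises from at most $\ell!$ tuples $(b_j)_{j\in I}$. By Bessel's inequality, the squared expectations sum over these tuples to at most $\ell!\,B(\alpha_0)^2r^{-2(\ell-|I|)}$. Summing over $(b_j)_{j\notin I}$ gives at most $\ell!\,B(\alpha_0)^2$.

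Now apply the triangle inequality in $\ell_2$ over the $2^\ell$ choices of $I$, and divide by the $\ell!$ orderings. Each block contains at most $m^2J^2$ double edges. For fixed $\alpha_0$ and $\ell$, we get

$$\sum_\alpha\rho_\alpha^2\le B(\alpha_0)^2(4m^2J^2h^4\kappa^4)^\ell\le B(\alpha_0)^2(2Jr^{-1/15})^{2\ell}.$$

Combining this with (6) and summing over $0\le\ell\le k/2$ proves the lemma. ∎

*Proof of Theorem 3.2, part 3.* Let $D=\lfloor r^{1/160}\rfloor$, so that $D\ge2n^c\ge J$. Let $f$ have degree at most $D$. We may take $f$ to be multilinear, and then $\mathbb E[f(Y)\mid M]=f(M)$.

Each conditional cumulant in $\mathcal P$ equals the corresponding cumulant in $\mathcal Q$ plus $d_S$. Substituting into the moment formula of Fact A.1 and averaging over $S$ gives

$$\mathbb E_{\mathcal P}M^\gamma=\sum_{\alpha\subseteq\gamma}\rho_\alpha\,\mathbb E_{\mathcal Q}M^{\gamma\setminus\alpha}.$$

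By linearity, with $\partial_\alpha$ denoting the mixed partial derivative,

$$\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f=\sum_{1\le|\alpha|\le D}\rho_\alpha\,\mathbb E_{\mathcal Q}\,\partial_\alpha f(M).$$

Apply Cauchy–Schwarz for each value of $|\alpha|$, followed by Lemmas 3.4 and A.2:

$$|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f|\le256\,\mathbb E_{\mathcal Q}|f(Y)|\sum_{k=1}^D\big(10^6D^9Jr^{-1/15}\big)^{k/2}.$$

Since $D^9Jr^{-1/15}\le r^{-1/240}$, the sum tends to zero. ∎

### 3.3 Specializing indistinguishability to estimation.

**Corollary 3.5 (The gap).** *Let $1\le J\le n^c$.*

1. *Every estimator of degree at most $n^c$ satisfies*
$$\mathbb E_{\mathcal P}\|\hat M-M\|^2\ \ge\ \mathbb E_{\mathcal P}\|M^0-M\|^2-18n\ \ge\ n^{1+c}.$$
2. *Suppose an arbitrary estimator has risk at most $n^{1+c}$ on every SST tournament. Then one call to it, one further game per pair, and $O(n^2)$ operations distinguish $\mathcal P$ from $\mathcal Q$ with error probability $o(1)$.*

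*Proof.* Let $Y'$ hold one further game per pair. Set $V=\hat M(Y)-M^0$ and $g=\langle V,Y'-M^0\rangle$. By Theorem 3.2(2), in $\mathcal Q$ the conditional mean of $g$ has magnitude at most $\sqrt n\|V\|$. Its conditional variance is at most $\|V\|^2/4$. Thus $\mathbb E_{\mathcal Q}|g|\le2\sqrt{n\,\mathbb E_{\mathcal Q}\|V\|^2}$.

For part 1, both $g$ and $\|V\|^2$ have degree at most $2n^c$. Theorem 3.2(3), applied with $J+1$ games, gives

$$\mathbb E_{\mathcal P}g\le\tfrac32\mathbb E_{\mathcal Q}|g|,\qquad \mathbb E_{\mathcal Q}\|V\|^2\le2x,\qquad\text{where }x=\mathbb E_{\mathcal P}\|V\|^2.$$

Since $\mathbb E_{\mathcal P}g=\mathbb E_{\mathcal P}\langle V,M-M^0\rangle$,

$$\mathbb E_{\mathcal P}\|\hat M-M\|^2-\mathbb E_{\mathcal P}\|M^0-M\|^2=x-2\mathbb E_{\mathcal P}g\ge x-6\sqrt{2nx}\ge-18n.$$

Theorem 3.2(1) gives the second inequality.

For part 2, answer $\mathcal P$ exactly when $g>2\sqrt n\|V\|$. In $\mathcal Q$, this has probability $o(1)$ by Chebyshev's inequality.

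In $\mathcal P$, Markov's inequality and Theorem 3.2(1) give $\|\hat M-M\|=o(\|M-M^0\|)$ with probability $1-o(1)$. Given such $M$ and $Y$, the statistic $g/\|V\|$ has variance at most $1/4$ and mean

$$(1-o(1))\|M-M^0\|\ge\tfrac12n^{1/2+c}.$$

Chebyshev's inequality again completes the proof. ∎

**Discussion.** Least squares has risk $O(n\log^2n)$ on every SST tournament [SBGW17], and hence under $\mathcal P$. A low-degree estimator cannot remove even a constant fraction of the error of $M^0$, although it may depend on the prior and on the coarse ranking.

All of the hardness lies in the games between the leagues. The same conclusions therefore hold for the crowdsourcing problem of estimating a bivariate isotonic matrix with two unknown permutations.

## 4 Online Outcome Indistinguishability and Absolute Error

We now turn to hedging by the learner. Fix an unknown SST tournament $M$. In round $t$, an adversary who knows $M$ and the history selects distinct players $(i_t,j_t)$. The learner draws a forecast $p_t$. An outcome $y_t\sim\mathrm{Ber}(M_{i_tj_t})$ is then revealed, conditionally independent of that draw.

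### 4.1 The algorithm.

The algorithm combines the hedging step of [DHIPT24, FH21] with matrix exponential weights, which [HKS12] used for tournaments.

> **Matrix hedging**
>
> **Input:** an integer $K\ge3$. Let $\eta=1/K$. For each $\theta\in\{0,\eta,\dots,1\}$, set $C_\theta=0\in\mathbb R^{2n\times2n}$.
>
> For $t=1,\dots,T$:
>
> 1. Let $B_t$ have ones at $(i_t,n+j_t)$ and $(n+j_t,i_t)$, and zeros elsewhere. Define $s_t(\theta)=\operatorname{tr}(e^{C_\theta}B_t)$.
> 2. If $s_t(0)\le0$, predict $0$. Otherwise, if $s_t(1)\ge0$, predict $1$.
> 3. Otherwise, find $\theta$ with $s_t(\theta)>0\ge s_t(\theta+\eta)$. Randomize between these two forecasts so that $\mathbb Es_t(p_t)=0$.
> 4. Observe $y_t$ and add $\eta(y_t-p_t)B_t-3\eta^2B_t^2$ to $C_{p_t}$.

**Theorem 4.1.** *For $T\ge n$ and $K=\max\{3,\lceil(T/n)^{1/3}\rceil\}$, matrix hedging runs in polynomial time and satisfies*

$$\mathbb E\sum_{t=1}^T|p_t-M_{i_tj_t}|=O(n^{1/3}T^{2/3}\log^2T).$$

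*For an absolute constant $c_0>0$ and $n\le T\le c_0n^4$, every forecaster has worst-case expected error $\Omega(n^{1/3}T^{2/3})$.*

*Proof.* Let $\Phi_t=\sum_\theta\operatorname{tr}e^{C_\theta}$ after round $t$. For $|x|\le\eta\le1/3$ we have $e^{x-3\eta^2}\le1+x-\eta^2$. This follows from $\ln(1+z)\ge z-z^2$ at $z=x-\eta^2$. The eigenvalues of $B_t$ lie in $\{0,\pm1\}$, so the Golden–Thompson inequality gives

$$\Phi_t-\Phi_{t-1}\le\eta\,s_t(p_t)(y_t-p_t)-\eta^2\operatorname{tr}(e^{C_{p_t}}B_t^2),$$

where $C_{p_t}$ is taken before the update.

For either outcome, steps 2 and 3 ensure that $\mathbb E[s_t(p_t)(y_t-p_t)]\le\eta\,\mathbb E|s_t(p_t)|$. Also $|s_t(\theta)|\le\operatorname{tr}(e^{C_\theta}B_t^2)$. Hence $\mathbb E\Phi_T\le2n(K+1)$. Computing $s_t$ to additive accuracy $1/T$ takes polynomial time and adds only $O(1)$ to this bound.

Set $\Lambda=\ln(1+\Phi_T)$. Then $\mathbb E\Lambda=O(\log T)$, and $C_\theta\preceq\Lambda I$ for every $\theta$ at the end of the game. Evaluating the quadratic form at $(x,z)\in[-1,1]^n\times[-1,1]^n$ yields the OI guarantee

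$$\sum_{t:\,p_t=\theta}(y_t-\theta)\,x_{i_t}z_{j_t}\le3\eta\,|\{t:p_t=\theta\}|+nK\Lambda. \tag{7}$$

Consider the test $g_\theta(i,j)=2\cdot\mathbf 1\{M_{ij}>\theta\}-1$. By SST, $M_{ij}>\theta$ exactly when the rank of $j$ exceeds an integer threshold depending on $i$. Split this comparison according to the first binary digit at which the two integers differ.

Each of the $O(\log n)$ resulting terms is a product of an indicator of $i$, an indicator of $j$, and an equality test between two prefixes. The equality test is the expected product of random signs assigned to the prefixes. So $g_\theta$ is a nonnegative combination of the tests in (7), with total weight $O(\log n)$. Summing over $\theta$,

$$\mathbb E\sum_t|M_{i_tj_t}-p_t|=\mathbb E\sum_t(y_t-p_t)g_{p_t}(i_t,j_t)=O(\log n)\Big(\frac TK+nK^2\log T\Big).$$

This proves the upper bound.

For the lower bound, take two leagues of size $N=\lfloor n/2\rfloor$, and choose $c_0$ so that $K\le N/2$. Let $d_{ij}$ be $i+j-N$, clipped to $[0,K+1]$. Set

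$$M_{ij}=\frac12+\frac{d_{ij}+\omega_{ij}}{8K},$$

where the $\omega_{ij}$ are independent fair bits when $1\le d_{ij}\le K$, and zero otherwise. This tournament is SST by Fact 2.1.

Cycle through the pairs that carry a random bit. There are at least $KN/2$ of them, so each plays $O(K^2)$ games. The two possible laws of a pair's outcomes therefore have Kullback–Leibler divergence $O(1)$. By the Bretagnolle–Huber inequality, each forecast has expected error $\Omega(1/K)$. The total is $\Omega(T/K)$. ∎

**Comparison to prior work.** Applied to SST matrices, the efficient method of [HKS12] gives total squared error $\tilde O(\sqrt{nT})$. By Cauchy–Schwarz, this yields absolute error $\tilde O(n^{1/4}T^{3/4})$. Theorem 4.1 improves that bound to the minimax rate.

## References

- [BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. FOCS, 2025.
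- [BKW20] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.
- [Cha15] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 2015.
- [DHIPT24] C. Dwork, C. Hays, N. Immorlica, J. Perdomo, P. Tankala. From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. arXiv, 2024.
- [DKRRY21] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.
- [FH21] D. Foster, S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.
- [GCV24] M. Graf, A. Carpentier, N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv, 2024.
- [HKS12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- [Hop18] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell, 2018.
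- [LM20] A. Liu, A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. COLT, 2020.
- [LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- [MPW20] C. Mao, A. Pananjady, M. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Annals of Statistics*, 2020.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [PCV24] E. Pilliat, A. Carpentier, N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. SODA, 2024.
- [RSWY23] C. Rush, F. Skerman, A. Wein, D. Yang. Is it easier to count communities than find them? ITCS, 2023.
- [SBGW17] N. Shah, S. Balakrishnan, A. Guntuboyina, M. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory*, 2017.
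- [SBW19] N. Shah, S. Balakrishnan, M. Wainwright. Feeling the Bern: Adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Transactions on Information Theory*, 2019.
- [SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
- [Vov07] V. Vovk. Non-asymptotic calibration and resolution. *Theoretical Computer Science*, 2007.

## A Background on Cumulants and Low-Degree Polynomials

**Fact A.1.** *For bounded random variables $(X_e)_{e\in\beta}$, joint cumulants and moments are related by*

$$\operatorname{cum}(\beta)=\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{\gamma\in\Pi}\mathbb EX^\gamma,\qquad \mathbb EX^\beta=\sum_\Pi\prod_{\gamma\in\Pi}\operatorname{cum}(\gamma),$$

*where $\Pi$ ranges over partitions of $\beta$. If $|\beta|=k$, then $\sum_\Pi(|\Pi|-1)!\le k^k$. Cumulants are multilinear and add over sums of independent vectors. They vanish when their arguments split into two nonempty independent families.*

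**Lemma A.2.** *Let $Y$ have independent Bernoulli entries with mean vector $M$, whose entries lie in $[1/4,3/4]$. If $f$ is multilinear of degree at most $D$, where $D\ge1$, then*

$$\Big(\sum_{|\alpha|=k}\partial_\alpha f(M)^2\Big)^{1/2}\le256\,(43D)^{k/2}\,\mathbb E|f(Y)|.$$

*Proof.* We use hypercontractivity [OD14, Theorem 10.21]. For these product measures, it implies that a polynomial $g$ of degree at most $k$ satisfies $\|g\|_s\le(4s)^{k/2}\|g\|_2$ for all $s\ge2$.

In particular, $\|f\|_4\le4^D\|f\|_2$. Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, this gives $\|f\|_2\le16^D\|f\|_1$. Interpolating once more,

$$\|f\|_{1+1/D}\le\|f\|_1^{1-2/(D+1)}\|f\|_2^{2/(D+1)}\le256\|f\|_1.$$

Let $g=\sum_{|\alpha|=k}\partial_\alpha f(M)(Y-M)^\alpha$ be the degree-$k$ part of the orthogonal expansion of $f$. Hölder's inequality gives

$$\|g\|_2^2=\mathbb Efg\le\|f\|_{1+1/D}\|g\|_{D+1}\le256\|f\|_1(8D)^{k/2}\|g\|_2.$$

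Finally, each $Y_e$ has variance at least $3/16$, so $\|g\|_2^2\ge(3/16)^k\sum_{|\alpha|=k}\partial_\alpha f(M)^2$. The claim follows because $8\cdot16/3\le43$. ∎
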